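\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\VR}{VR}
\let\vec\mathbf
\begin{document}
\title{Multiparameter Persistence Landscapes Reconstruct\\ Geodesic Spaces and Their Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic inverse problem in Topological Data Analysis asks how much of a space is remembered by the topological summaries of its samples. Vipond introduced multiparameter persistence landscapes and observed that, for the Rips complex filtered by a nearest neighbour density function, they respond to curvature. We prove that these landscapes determine the entire geometry. A compact geodesic space without free arcs is determined up to isometry, among all such spaces, by the degree zero landscapes of its samples. For measures which vanish on rectifiable curves and small spheres, the laws of the landscapes also determine the measure. We assume no smoothness, finite dimensionality or genericity, and we use the landscapes only on an arbitrarily small square at the origin. This gives a two sample test which separates any two such spaces. We show that the result fails for disconnected spaces, and that a second density parameter suffices to recover every compact metric space without isolated points.
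\end{abstract}

\section{Introduction}

In statistical applications of persistent homology one draws samples from an unknown space, computes a vector valued summary of each, and compares the resulting distributions. Persistence landscapes \cite{Bub} and their multiparameter extension \cite{Vip} were designed for this purpose. They are stable, satisfy a central limit theorem, and admit confidence bands \cite{GMW}. None of this tells us whether different spaces give different distributions.

The final experiment of \cite{Vip} raises exactly this question. Samples from discs of curvature $-1$, $0$ and $1$ are filtered by the Rips scale and by the distance to the third nearest neighbour. The mean degree one landscapes differ, and a classifier distinguishes hyperbolic from spherical samples. We would like to know how much geometry this construction can detect.

The model for an answer is Gromov's reconstruction theorem, by which the laws of the distance matrices of random samples determine a metric measure space \cite{Gro}. The corresponding laws of barcodes and landscapes are stable \cite{BGMP,CFL}, but a barcode discards most distances and does not record which points realise the others. Bubenik, Hull, Patel and Whittle recover the curvature of a disc of constant curvature \cite{BHPW}. G\'omez and M\'emoli study the sets of barcodes of small subsets, and recover the curvature of model surfaces and the homotopy type of certain graphs \cite{GM}. Solomon, Wagner and Bendich prove inverse theorems for general point clouds, in which each barcode is labelled by the subset it came from \cite{SWB}. Other inverse theorems use an ambient embedding \cite{TMB} or concern generic metric graphs \cite{OS}. For the related problem about distributions of distances see \cite{MN}. We know of no earlier theorem which recovers general geodesic spaces from the persistent homology of unlabelled samples.

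In this article we prove such a theorem for the bifiltration used in \cite{Vip}. The precise statements are Theorems \ref{thm:metric} and \ref{thm:measure}. They apply equally to Riemannian and Finsler manifolds, polyhedra and fractals. Only degree zero homology is used, and only at scales below an arbitrary fixed bound. Thus the short lived connected components of samples determine the space, and with it its homology in every degree.

The proof has three steps. First, by replacing points with small clusters we can make the density parameter impose any order we please on a finite set. The landscape then records the elder-rule-staircode of Cai, Kim, M\'emoli and Wang \cite{CKMW}. Second, although a staircode does not say with whom a component merges, one new point can lower two death scales at once. This forces the two points concerned to lie in one component, and counting points then bounds their distance almost sharply. Third, an extremal choice of configuration makes the density value of an additional point reveal its position.

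Our results concern the laws of landscapes and not just their means. They depend on rare configurations, and give no useful bound on the amount of data required.

\subsection{Outline of Content}

Section \ref{sec:setup} fixes definitions and states the main theorems. Section \ref{sec:elder} relates landscapes to the elder rule and constructs the distance bounds. We recover the metric in Section \ref{sec:metric} and the measure in Section \ref{sec:measure}. Section \ref{sec:stats} gives the statistical consequence, the counterexample and the three parameter theorem.

\section{Landscapes of Random Samples}\label{sec:setup}

Fix a coefficient field, an integer $\kappa\geq1$ and a real number $T>0$. The experiment in \cite{Vip} has $\kappa=3$. All measures are Borel probability measures.

\subsection{Density-Rips Landscapes}

An \emph{$r$-chain} is a finite sequence of points with consecutive distances at most $r$. The \emph{$r$-components} of a finite set are the classes of points joined by $r$-chains within that set.

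\begin{defn}(Density-Rips Landscape)
Let $S=(z_1,\dots,z_N)$ be a tuple in a metric space, with $N>\kappa$. The \emph{codensity} $\rho_\kappa(z_i)$ is the $\kappa$th smallest of the numbers $d(z_i,z_j)$, $j\neq i$. Let $S_c$ consist of the entries of codensity at most $c$. Let $\beta^{\vec a,\vec b}$ be the rank invariant of the module
$$(r,c)\longmapsto H_0(\VR(S_c,r)),$$
where simplices have diameter at most $r$ and the complex is empty for $r<0$. The landscape of $S$ is the uniform $\infty$-landscape of \cite{Vip}, restricted to a square:
$$\lambda_S(k,\vec x)=\sup\{h\geq0:\beta^{\vec x-h\vec 1,\vec x+h\vec 1}\geq k\},\qquad k\geq1,\quad \vec x\in[0,T]^2.$$
Here $\sup\emptyset=0$.
\end{defn}

The landscape vanishes for $k>N$, and we view it in $C(\{1,\dots,N\}\times[0,T]^2)$. Changing all distances by at most $\varepsilon$ gives an $\varepsilon$-interleaved module, and so changes the landscape by at most $\varepsilon$ by the stability theorem of \cite{Vip}. Hence $S\mapsto\lambda_S$ is continuous.

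\begin{defn}(Landscape Set and Landscape Law)
For a compact metric space $X$ put $\mathcal L_N(X)=\{\lambda_S:S\in X^N\}$. For a measure $\mu$ on $X$ let $\Lambda_N(X,\mu)$ be the law of $\lambda_S$ when $S$ has law $\mu^{\otimes N}$.
\end{defn}

The set $\mathcal L_N(X)$ is compact. It is the support of $\Lambda_N(X,\mu)$ whenever $\mu$ has full support.

For $c\leq c'$ let $\beta_S(r;c,c')$ be the number of $r$-components of $S_{c'}$ which meet $S_c$. In particular $\beta_S(0;c,c)$ counts the distinct points of $S_c$. Call $(r;c,c')$ \emph{readable} if $0\leq c\leq c'<T$ and $c'-c\leq r<T$.

\begin{lem}(Readable Ranks)\label{lem:read}
If $(r;c,c')$ is readable then $\beta_S(r;c,c')$ is a Borel function of $\lambda_S$, independent of the ambient space.
\end{lem}

\begin{proof}
Put $h=(c'-c)/2$, $\vec a=(r-2h,c)$ and $\vec b=(r,c')$, so that $\beta_S(r;c,c')=\beta^{\vec a,\vec b}$. Increasing the parameters slightly does not change the complexes at $\vec a$ and $\vec b$. So for all small $t>0$
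$$\beta^{\vec a,\vec b}=\#\left\{k:\lambda_S\left(k,\tfrac{\vec a+\vec b}2+\tfrac{3t}2\vec 1\right)>h+\tfrac t2\right\},$$
and the evaluation point lies in $[0,T]^2$. Let $t\to0$ along a fixed sequence.
\end{proof}

\subsection{Admissible Spaces}

For a metric space $(X,d)$ let $\hat d(x,y)$ be the infimum of the lengths of paths from $x$ to $y$, and write $\hat X=(X,\hat d)$. Landscapes are always computed with $d$. For a geodesic space $\hat X=X$.

\begin{defn}(Admissible and Regular Spaces)
A compact metric space $X$ is \emph{admissible} if $\hat d$ is finite and continuous on $X\times X$, and every geodesic segment of $\hat X$ has empty interior. A pair $(X,\mu)$ is \emph{regular} if $X$ is admissible, $\mu$ has full support, and $\mu$ vanishes on every rectifiable curve and on every $d$-sphere whose radius is below some positive constant. Points count as segments and as curves.
\end{defn}

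The condition on $\hat d$ makes $\hat X$ a compact geodesic space with the topology of $X$ \cite[Chapter 2]{BBI}. The condition on segments excludes the one point space and spaces with a \emph{free arc}, that is, an open subset which is an interval.

\begin{ex}(Ahlfors Regular Spaces)
Let $X$ be a compact geodesic space with a measure $m$ such that $m(B(x,r))$ is uniformly comparable to $r^Q$ for small $r$, where $Q>1$. Covering by small balls shows that rectifiable curves are null. Every small ball centred on a sphere contains an open ball of half the radius which misses the sphere. So spheres have no density points, and are null by the differentiation theorem for doubling measures \cite[Theorem 1.8]{Hei}.

Thus $(X,\mu)$ is regular for every fully supported $\mu\ll m$. This covers compact connected Riemannian and Finsler manifolds and finite connected pure polyhedra of dimension at least two. It also covers the Sierpi\'nski gasket and carpet with their path metrics.
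\end{ex}

\begin{ex}(Submanifolds)
A compact connected smooth submanifold of $\mathbb R^D$ of dimension at least two, with the Euclidean distance and a fully supported density, is regular. Indeed, small spheres centred on it meet it transversally.
\end{ex}

\subsection{The Reconstruction Theorems}

\begin{thm}(Reconstruction of the Metric)\label{thm:metric}
Let $X,Y$ be admissible. If $\mathcal L_N(X)=\mathcal L_N(Y)$ for infinitely many $N$, then $\hat X$ and $\hat Y$ are isometric.
\end{thm}

\begin{thm}(Reconstruction of the Measure)\label{thm:measure}
Let $(X,\mu)$ and $(Y,\nu)$ be regular. If $\Lambda_N(X,\mu)=\Lambda_N(Y,\nu)$ for infinitely many $N$, then there is an isometry of $\hat X$ onto $\hat Y$ carrying $\mu$ to $\nu$.
\end{thm}

For geodesic spaces the converses are immediate. The landscape laws are therefore a complete invariant of regular geodesic spaces, and two non-isomorphic spaces have different laws for \emph{every} sufficiently large $N$.

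We shall use two standard facts about compact metric spaces.
\begin{enumerate}
\item[(M1)] A surjective $1$-Lipschitz self-map is an isometry, and a distance preserving self-map is surjective \cite{FH}, \cite[Section 1.6]{BBI}.
\item[(M2)] If maps $F_q$ between two fixed compact spaces satisfy $d(F_qx,F_qy)\leq d(x,y)+\varepsilon_q$ with $\varepsilon_q\to0$, then a subsequence converges uniformly to a $1$-Lipschitz map. This is the Arzel\`a--Ascoli diagonal argument.
\end{enumerate}

\section{Landscapes and the Elder Rule}\label{sec:elder}

\subsection{Conditions on Ordered Sets}

In a sequence $x=(x_1,\dots,x_m)$ we call points of smaller index \emph{older}.

\begin{defn}(Death Scales and Conditions)
For $2\leq i\leq j\leq m$ let $u_j(i)$ be the least $r$ such that $x_i$ is joined to an older point by an $r$-chain in $\{x_1,\dots,x_j\}$. Write $u(i)=u_i(i)$, the distance from $x_i$ to the older points. A \emph{condition} of length $m$ is a finite list of inequalities $u_j(i)<r$ or $u_j(i)>r$, with thresholds $r\in(0,T)$.
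\end{defn}

The numbers $u_j(i)$ describe the elder-rule-staircode of \cite{CKMW}. They change by at most $\varepsilon$ when all distances do, so a condition defines an open subset of $X^m$. Our samples carry no order, but the next lemma shows that the codensity can supply one.

\begin{lem}(Encoding)\label{lem:encode}
Let $X$ have no isolated points, and let $\mathcal C$ be a condition of length $m$ which is satisfiable in $X$. Let $N\geq(\kappa+1)m$ and $\tau>0$. There are $0<c_*<\delta<\tau/N$ and a finite list $\Pi$ of equations, prescribing readable ranks $\beta_S(r;c,c')$ with $c'\leq c_*$ and including $\beta_S(0;c_*,c_*)=N$, with the following properties.
\begin{enumerate}
\item The equations hold on a non-empty open subset of $X^N$.
\item An $N$-tuple satisfying $\Pi$, in any metric space, has exactly $m$ $\delta$-components. Each has at least $\kappa+1$ points and diameter less than $\tau$. One can measurably select a point from each to form a sequence satisfying $\mathcal C$.
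\end{enumerate}
\end{lem}

\begin{proof}
Take distinct points $x_1,\dots,x_m$ satisfying $\mathcal C$. Choose $\delta<\min(T,\tau/N)$ so small that they are more than $3\delta$ apart, all thresholds exceed $4N\delta$, and all inequalities hold with margin greater than $4N\delta$. Put $c_m=c_*=\delta/2$.

For $i=m,\dots,1$ in turn choose a cluster of distinct points in the open ball of radius $c_i/3$ about $x_i$. If $i>1$, take $\kappa+1$ points and then choose $c_{i-1}>0$ smaller than all their mutual distances. If $i=1$, take enough points to bring the total to $N$. With the $c_i$ now fixed, tuples of this form make up a non-empty open set $U$. For $S\in U$ the set $S_{c_i}$ is the union of the first $i$ clusters, so
\begin{equation}\label{eq:clusters}
\beta_S(0;c_*,c_*)=N,\qquad \beta_S(\delta;c_i,c_*)=i\quad(1\leq i\leq m).
\end{equation}

Conversely, let $S$ be any $N$-tuple satisfying \eqref{eq:clusters}. Then $S=S_{c_*}$, and its $\delta$-components can be numbered so that $S_{c_i}$ meets exactly $C_1,\dots,C_i$. Each has diameter at most $N\delta$, and has at least $\kappa+1$ points because $c_*<\delta$. Let $y_i$ be the first entry of $S$ lying in $C_i\cap S_{c_i}$.

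For $r\geq N\delta$, the $r$-components of $S_{c_j}$ meeting $S_{c_i}$ are those containing one of $y_1,\dots,y_i$. Hence
$$\Delta_{ij}(r)=\beta_S(r;c_i,c_j)-\beta_S(r;c_{i-1},c_j)$$
is $0$ if an $r$-chain in $S_{c_j}$ joins $y_i$ to an older $y_{i'}$, and is $1$ otherwise. Every point of $S_{c_j}$ is within $N\delta$ of one of $y_1,\dots,y_j$. The death scales of $y$ therefore satisfy
\begin{equation}\label{eq:delta}
\Delta_{ij}(r)=1\implies u_j(i)>r,\qquad \Delta_{ij}(r)=0\implies u_j(i)\leq r+2N\delta.
\end{equation}

Let $\Pi$ consist of \eqref{eq:clusters}, together with $\Delta_{ij}(r)=1$ for each inequality $u_j(i)>r$ of $\mathcal C$, and $\Delta_{ij}(r-3N\delta)=0$ for each inequality $u_j(i)<r$. (We allow an equation to prescribe a difference of two ranks.) The second property follows from \eqref{eq:delta}. For $S\in U$ the death scales of $x$ and $y$ differ by less than $\delta$. The margins and \eqref{eq:delta} then exclude the opposite values of $\Delta_{ij}$, so $\Pi$ holds on $U$.
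\end{proof}

Together with Lemma \ref{lem:read} this gives the following.

\begin{cor}(Transfer)\label{cor:transfer}
Under the hypotheses of Theorem \ref{thm:metric}, a condition is satisfiable in $X$ if and only if it is satisfiable in $Y$.
\end{cor}

Let $\pack_X(\sigma)$ be the largest size of a subset of $X$ whose mutual distances all exceed $\sigma$. Such a subset of largest size is $\sigma$-dense, meaning that the closed $\sigma$-balls about its points cover $X$. Transferring the inequalities $u(i)>\sigma$ gives
\begin{equation}\label{eq:pack}
\pack_X(\sigma)=\pack_Y(\sigma)\qquad(0<\sigma<T).
\end{equation}

\subsection{Links}

We now construct conditions which bound the distance between two specified points.

\begin{defn}(Link)
Let $2\leq a<b<j$. A \emph{link} of $a$ and $b$ at time $j$ and scale $\eta$ is a condition
$$u_j(a)<\eta<u_{j-1}(a),\qquad u_j(b)<\eta'<u_{j-1}(b),$$
where $0<\eta'<\eta$.
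\end{defn}

\begin{lem}(Links Bound Distances)\label{lem:sound}
If a sequence $y$ in any metric space satisfies this link, then $y_a$ and $y_b$ lie in one $\eta$-component of $\{y_1,\dots,y_j\}$. In particular $d(y_a,y_b)\leq j\eta$.
\end{lem}

\begin{proof}
There is an $\eta$-chain from $y_a$ to an older point at time $j$ and none at time $j-1$. So this chain passes through $y_j$. Similarly an $\eta'$-chain joins $y_b$ to $y_j$.
\end{proof}

\begin{lem}(Existence of Links)\label{lem:link}
Let $x_1,\dots,x_m$ be distinct points of an admissible space, and let $o<a<b\leq m$. Let $\gamma_o$ and $\gamma_a$ be paths from $x_b$ to $x_o$ and to $x_a$, of total length $\ell_0<\ell$. Suppose that neither path meets $\{x_1,\dots,x_b\}$ except at its own endpoints. Then for every $\zeta>0$ there is an extension by distinct points to $x_1,\dots,x_j$ which satisfies a link of $a$ and $b$ at time $j$ and scale $\eta\leq\zeta$, with
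$$j\eta\leq\ell,\qquad u(i)<\eta\quad(m<i\leq j).$$
\end{lem}

\begin{proof}
Fix $\theta\in(0,1)$ with $(1+\theta)\ell_0<\ell$, and let $h>0$ be small. Starting at $x_b$, mark points on $\gamma_o$ at arclength steps $h$, the last step possibly shorter. Choose $g\in(h,(1+\theta)h)$ different from the distances of all marked points to $x_o$.

First append points along $\gamma_a$ at steps $h$, ending with a possibly shorter step at the first point of the path whose distance to $x_a$ is exactly $g$. Then append the marked points after $x_b$ on $\gamma_o$, ending with the first whose distance to $x_o$ is less than $g$. Call this last point $x_j$.

For small $h$ the original points are more than $g$ apart, and each path is at distance greater than $g$ from those of $x_1,\dots,x_b$ which are not its endpoints. So at time $j-1$ each $x_i$ with $i<b$ and $i\neq a$ is more than $g$ from every other point, while $x_a$ is at least $g$ from every other point. Hence
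$$u_{j-1}(a)>g,\qquad u_{j-1}(b)\geq g.$$
At time $j$, steps shorter than $g$ join $x_b$ to $x_o$, and steps of at most $g$ join $x_a$ to $x_b$. Hence
$$u_j(a)\leq g,\qquad u_j(b)<g.$$
Taking $\eta'$ slightly below $g$ and $\eta<(1+\theta)h$ slightly above $g$ gives a link.

Each new point is within $h$ of an older one. Also $j\leq m+\ell_0/h+2$, so $j\eta\leq\ell$ and $\eta<\min(\zeta,T)$ for small $h$. The inequalities on death scales are strict, so we may perturb the new points to make all points distinct.
\end{proof}

\section{Injectivity for Metrics}\label{sec:metric}

Lemma \ref{lem:link} needs almost shortest paths which avoid given points. This is where we use the absence of free arcs.

\begin{lem}(Avoidable Points)\label{lem:avoid}
An admissible space $X$ has a dense subset $X^\circ$ such that any distinct $x,y\in X^\circ$ are joined by paths, of length arbitrarily close to $\hat d(x,y)$, which meet $X^\circ$ only at their endpoints.
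\end{lem}

\begin{proof}
Take a countable dense set $D$ and choose a geodesic of $\hat X$ between each pair of its points. The complement $X^\circ$ of their union is dense by Baire's theorem. Choose sequences in $D$ converging to $x$ and to $y$, whose $\hat d$-distances to their limits have arbitrarily small sum. Join the two first terms, and all consecutive terms, by the chosen geodesics. Adding the endpoints $x,y$ gives the path.
\end{proof}

\subsection{Frames}

Let $X$ be admissible and $\varepsilon>0$. Cover $\hat X$ by $n_0$ balls of radius $\varepsilon$. Take any $\sigma\in(0,T)$ small enough that
$$(2n_0+1)\sigma\leq\varepsilon,\qquad n:=\pack_X(\sigma)>n_0,\qquad d(x,y)\leq\sigma\implies\hat d(x,y)<\varepsilon.$$
Choose $x_1,\dots,x_n$ with mutual distances greater than $\sigma$. By a perturbation we may take them in $X^\circ$. They are $\sigma$-dense, so we can number them such that, for some $p\leq n_0$, every point of $X$ is at $\hat d$-distance less than $2\varepsilon$ from one of $x_1,\dots,x_p$.

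We call the positions $1,\dots,n$ \emph{net} positions, and $p+1,\dots,n$ \emph{anchors}. For anchors $a<b$ put
$$\ell_{ab}=\hat d(x_a,x_b)+3\varepsilon,\qquad L=\sum_{p<a<b\leq n}\ell_{ab}.$$

\begin{prop}(Frames)\label{prop:frame}
For every $\zeta>0$ some extension $x_1,\dots,x_m$ satisfies a condition of the following form, which we call a \emph{frame of mesh $\zeta$}.
\begin{enumerate}
\item[(F1)] $u(i)>\sigma$ for $2\leq i\leq n$.
\item[(F2)] $u(i)<\eta_i$ for $n<i\leq m$, where $\eta_i\leq\zeta$ and $\sum\eta_i\leq L$.
\item[(F3)] Each pair of anchors $a<b$ has a link at a time $j>n$ and a scale $\eta\leq\zeta$, with $j\eta\leq\ell_{ab}$.
\end{enumerate}
If $y$ satisfies this frame in a connected compact space $Z$ with $\pack_Z(\sigma)=n$, then its anchors are $\varepsilon$-dense in $Z$, and
\begin{equation}\label{eq:short}
d(y_a,y_b)\leq\hat d(x_a,x_b)+3\varepsilon\qquad\text{for all anchors }a,b.
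\end{equation}
\end{prop}

\begin{proof}
Treat the pairs of anchors one at a time. For $a<b$ choose $o\leq p$ with $\hat d(x_o,x_b)<2\varepsilon$. Lemma \ref{lem:avoid} gives paths from $x_b$ to $x_o$ and $x_a$, of total length less than $\ell_{ab}$, to which Lemma \ref{lem:link} applies. Let $\eta_i$ be the scale of this link for each point it adds. These $\eta_i$ sum to at most $\ell_{ab}$. Appending points does not change death scales at earlier times, so all previous inequalities survive.

Now let $y$ satisfy the frame. Lemma \ref{lem:sound} gives \eqref{eq:short}. By (F1) and the hypothesis on $\pack_Z$, the closed $\sigma$-balls about $y_1,\dots,y_n$ cover $Z$. Their intersection graph is connected because $Z$ is. From any of these balls we therefore reach an anchor ball in at most $p$ steps. So every point is within $(2p+1)\sigma\leq\varepsilon$ of an anchor.
\end{proof}

For such a sequence $y$ define $F_y:X\to Z$ by $F_y(z)=y_a$, where $x_a$ is the first $\hat d$-nearest anchor to $z$. The anchors $x_a$ are themselves $\varepsilon$-dense in $X$, and $\hat d$ is uniformly continuous. Thus \eqref{eq:short} gives
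\begin{equation}\label{eq:almost}
d(F_y(z),F_y(z'))\leq\hat d(z,z')+o(1)\qquad(\varepsilon\to0),
\end{equation}
uniformly in all choices. By (M2) these maps have subsequential uniform limits which are $1$-Lipschitz from $\hat X$ to $Z$. Such a limit does not increase the length of a geodesic, so it is also $1$-Lipschitz from $\hat X$ to $\hat Z$.

\begin{proof}[Proof of Theorem \ref{thm:metric}]
For each $\varepsilon$ choose a frame in $X$. By Corollary \ref{cor:transfer} it is satisfied by a sequence $y$ in $Y$. By \eqref{eq:pack} and Proposition \ref{prop:frame} the image of $F_y$ is $\varepsilon$-dense. A limit of these maps is therefore a $1$-Lipschitz surjection $f:\hat X\to\hat Y$. By symmetry there is a $1$-Lipschitz surjection $f':\hat Y\to\hat X$. By (M1) the composite $f'f$ preserves distances, and hence so does $f$.
\end{proof}

\section{Injectivity for Measures}\label{sec:measure}

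Throughout this section $(X,\mu)$ and $(Y,\nu)$ satisfy the hypotheses of Theorem \ref{thm:measure}. Equal laws have equal supports, so Corollary \ref{cor:transfer} and Theorem \ref{thm:metric} apply. We write $Z$ for either space and $|A|$ for the measure of $A\subset Z$.

We shall fill the region near each net point at its own characteristic spacing. The distance from a further random point to the configuration will then identify a nearby net point. We have no control over the conditional distribution of configurations given their landscape, so this must work for \emph{every} configuration satisfying our condition.

\begin{lem}(Thin Sets)\label{lem:thin}
Let $\theta>0$.
\begin{enumerate}
\item The supremum $\omega(r)$ of the measures of closed $r$-balls in $X$ and $Y$ tends to $0$ with $r$.
\item If all spheres of radius $\sigma$ are null, then for small $t$ every shell $\{z:\sigma-4t\leq d(z,q)\leq\sigma+4t\}$ has measure at most $\theta$.
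\item Given $L$, the following holds for all small $s$. If a finite tree with vertices in $Z$ has edges of length at most $s$ and total length at most $L$, then the closed $3s$-neighbourhood of its vertex set has measure at most $\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
If either of the first two statements failed, a convergent subsequence of centres would give an atom or a sphere of positive measure.

Suppose that the third fails for trees with $s\to0$. Traversing each edge twice gives step functions $\gamma_s:[0,2L]\to Z$ onto the vertex sets, with $d(\gamma_s(v),\gamma_s(v'))\leq|v-v'|+s$. By (M2) a subsequence converges uniformly to a rectifiable curve. Every neighbourhood of its image has measure at least $\theta$, so the image is not null. This contradicts regularity.
\end{proof}

\subsection{Saturated Frames}

Fix $\varepsilon,\sigma,p,n,L$ and $x_1,\dots,x_n$ as in Section \ref{sec:metric}, with all spheres of radius $\sigma$ null in both spaces.

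\begin{prop}(Locating a Point by One Distance)\label{prop:locate}
For every $\theta>0$ there are $0<s_0<\dots<s_n<\sigma/4$ and a condition $\mathcal C$, satisfiable in $X$, with $n$ distinguished positions and the following property. Let $y$ be any sequence in $Z$ satisfying $\mathcal C$, with distinguished points $q_1,\dots,q_n$. These points are $\sigma$-dense, and $d(q_a,q_b)\leq\ell_{ab}$ for all anchors $a<b$. Put
$$\iota(z)=\max\{i:d(z,q_i)\leq\sigma\}.$$
Then, for $z$ outside a set of measure at most $\theta$, the distance from $z$ to the whole sequence satisfies
\begin{equation}\label{eq:locate}
3s_{\iota(z)-1}<d(z,y)\leq s_{\iota(z)}.
\end{equation}
\end{prop}

\begin{proof}
\emph{The scales.} By Lemma \ref{lem:thin} choose $t<\sigma/4$ such that each shell has measure at most $\theta/(2n)$. Put $s_n=t$. Given $s_i$, set
$$K_i=n+\pack_X(s_i)+L/t,$$
and choose $s_{i-1}<s_i$ such that the third part of that lemma holds, in both spaces, with $s=s_{i-1}$ and bound $\theta/(2nK_i)$. Now take a frame of mesh $s_0$. This order of choices is possible because $L$ does not depend on the mesh.

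\emph{The condition.} Call the frame positions after $n$ \emph{chain} positions, and distinguish the net positions. For a vector $e$ of $n$ non-negative integers, insert a block $B_i$ of $e_i$ \emph{filling} positions immediately after net position $i$. Let $\mathcal C(e)$ consist of (F1)--(F3), with positions renumbered and each link still referring to the moments just before and just after the same chain point arrives, together with
$$u(f)>s_i,\qquad u_{\mathrm{last}}(f)>s_0\qquad(f\in B_i).$$
The second inequality says that each filling point is the oldest in its $s_0$-component of the whole sequence.

The condition $\mathcal C(0)$ is satisfiable in $X$. Only finitely many $\mathcal C(e)$ are satisfiable, since $e_i\leq\pack_X(s_i)$, and by Corollary \ref{cor:transfer} the same ones are satisfiable in $Y$. Among them let $\mathcal C$ maximise
$$w(e)=\sum_{i=1}^n(n+1-i)e_i.$$

Let $y$ satisfy $\mathcal C$. Its net points are $\sigma$-dense by (F1) and \eqref{eq:pack}. Consider a link whose time in the original frame was $j$. The component provided by Lemma \ref{lem:sound} has at most $j$ frame points and at most one filling point. Hence $d(q_a,q_b)\leq j\eta\leq\ell_{ab}$.

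Discard the $n$ shells about the $q_i$, of total measure at most $\theta/2$. Let $z$ be a remaining point and put $i=\iota(z)$. Then
\begin{equation}\label{eq:offshell}
d(z,q_i)<\sigma-4t,\qquad d(z,q_j)>\sigma+4t\quad(j>i).
\end{equation}

\emph{The upper bound.} Suppose that a filling point $f$ of a block $B_{i'}$ with $i'>i$ lies within $t$ of $z$. Move it in the order to the end of $B_i$. Its own inequalities remain true. The net points which it overtakes are more than $\sigma$ from it, by \eqref{eq:offshell}. The filling points which it overtakes are more than $s_{i'}$ from it, and $s_{i'}$ is at least their threshold.

Since $f$ was already the oldest point in its $s_0$-component, the order within every $s_0$-component is unchanged. The set of points present at each chain time is also unchanged. All remaining inequalities have thresholds at most $s_0$, so they are preserved. The move increases $w$, which is impossible. Thus all filling points in later blocks are more than $t$ from $z$.

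If $d(z,y)>s_i$, insert $z$ at the end of $B_i$. By \eqref{eq:offshell} and what we have just shown, the lower bounds on $u$ for later net and filling points still hold. Moreover $z$ is an $s_0$-component by itself, so the other inequalities are unaffected. This again increases $w$. Hence $d(z,y)\leq s_i$.

\emph{The lower bound.} Join each chain point to a nearest older point. This gives a forest on the whole sequence, in which each tree has exactly one net or filling point, its root. By (F2) the edges are shorter than $s_0$ and have total length at most $L$.

Call a tree \emph{$i$-exceptional} if its root is a net point, or its root lies in $B_i\cup\dots\cup B_n$, or its length exceeds $t$. The points of these blocks are more than $s_i$ apart, so there are at most $K_i$ such trees. For each $i$ discard the closed $3s_{i-1}$-neighbourhoods of the vertex sets of the $i$-exceptional trees. Altogether this removes measure at most $\theta/2$.

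Suppose that $z$ has not been discarded, $\iota(z)=i$, and $d(z,y)\leq3s_{i-1}$. A nearest point to $z$ lies in a tree which is not $i$-exceptional. So $z$ is within $3s_{i-1}+t\leq4t$ of a root $f\in B_1\cup\dots\cup B_{i-1}$. This root is older than $q_i$, so $d(f,q_i)>\sigma$ by (F1). This contradicts \eqref{eq:offshell}.
\end{proof}

\subsection{Reading the Empirical Measure}

\begin{proof}[Proof of Theorem \ref{thm:measure}]
Fix $\varepsilon>0$. Choose $M$ such that, in either space, the empirical measure of $M$ independent points is within $\varepsilon$ of the underlying measure in the $1$-Wasserstein distance with probability at least $0.9$. The number $n_0$ does not depend on $\sigma$, so we can choose $\sigma$ as above with
$$(Mn_0+M^2)\,\omega(\sigma)\leq0.1.$$
Apply Proposition \ref{prop:locate} with $\theta=0.05/M$, and let $m$ be the length of $\mathcal C$. Choose $N\geq(\kappa+1)m+M$ for which the landscape laws agree. Apply Lemma \ref{lem:encode} with sample size $N-M$ and $\tau=s_0$, obtaining $\Pi$, $c_*$ and $\delta$.

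Let $E$ be the event that an $N$-tuple $S$ satisfies the equations $\Pi$ and also
$$\beta_S(0;2s_n,2s_n)=N,\qquad\beta_S(\delta;2s_n,2s_n)=m+M.$$
Put
$$v_i=\beta_S(0;2s_i,2s_i)-\beta_S(0;2s_{i-1},2s_{i-1})\qquad(1\leq i\leq n).$$
By Lemma \ref{lem:read}, both $E$ and $v=(v_i)$ are determined by the landscape.

On $E$ all entries are distinct, and $S'=S_{c_*}$ has $N-M$ points and $m$ $\delta$-components. Each of the other $M$ points, which we call \emph{free}, must then be a $\delta$-component by itself. Deleting the free points does not change codensities in $S'$, so $S'$ satisfies $\Pi$ on its own. Conversely, suppose that $S'$ satisfies $\Pi$ and we add $M$ points, each more than $\delta$ from all other points and of codensity at most $2s_n$. Then $E$ holds. By symmetry, the law of $v$ given $E$ is its law given the event $E_0\subset E$ that the free points are the last $M$ entries.

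Suppose that the first $N-M$ entries $S'$ satisfy $\Pi$, and let $y$ be the sequence selected by Lemma \ref{lem:encode}. Call $S$ \emph{good} if, in addition, its last $M$ entries have these properties:
\begin{enumerate}
\item their empirical measure is within $\varepsilon$ of the underlying measure;
\item each satisfies \eqref{eq:locate};
\item they are more than $\sigma$ from each other and from $q_1,\dots,q_p$.
\end{enumerate}
These entries are independent of $S'$. So for each such $S'$ the tuple is good with probability at least $3/4$.

Each $\delta$-component of $S'$ contains a point of $y$, has at least $\kappa+1$ points, and has diameter less than $s_0$. Hence each of the last $M$ entries $z$ of a good tuple is more than $2s_{\iota(z)-1}$ from every other entry, and
$$2s_{\iota(z)-1}<\rho_\kappa(z)\leq2s_{\iota(z)}.$$
Good tuples therefore lie in $E_0$. For them, $v_i$ counts the free points with $\iota(z)=i$, and $v_i=0$ for $i\leq p$.

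The equations $\Pi$ have positive probability in $X$. Hence $E$ has positive probability in $X$, and the same probability in $Y$. Since $E_0$ implies that $S'$ satisfies $\Pi$, in both spaces
$$\mathbb P(\text{good}\mid E_0)\geq\mathbb P(\text{good}\mid S'\text{ satisfies }\Pi)\geq\tfrac34.$$
The vector $v$ takes finitely many values and has the same conditional law in the two spaces. So some value of $v$ is attained both by a good tuple in $X$ and by a good tuple in $Y$. Let $q_i^X$ and $q_i^Y$ be their net points. Moving each free point $z$ to $q_{\iota(z)}$ shows that
$$\sum_{i>p}\frac{v_i}M\,\delta_{q_i^X}\quad\text{and}\quad\sum_{i>p}\frac{v_i}M\,\delta_{q_i^Y}$$
are within $\varepsilon+\sigma\leq2\varepsilon$ of $\mu$ and $\nu$ respectively.

These two measures are the images of $\alpha_\varepsilon=\sum_{i>p}(v_i/M)\delta_{x_i}$ under the maps $F_{q^X}$ and $F_{q^Y}$ defined as in Section \ref{sec:metric}. Both maps satisfy \eqref{eq:almost}, by the distance bounds in Proposition \ref{prop:locate}. Let $\varepsilon\to0$ along a sequence for which both maps converge uniformly and $\alpha_\varepsilon$ converges weakly. We obtain a measure $\alpha$ and $1$-Lipschitz maps
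$$f:\hat X\to\hat X,\qquad g:\hat X\to\hat Y,\qquad f_*\alpha=\mu,\quad g_*\alpha=\nu.$$
Both maps are surjective, since $\mu$ and $\nu$ have full support. By Theorem \ref{thm:metric} and (M1) both are isometries. The isometry $gf^{-1}$ carries $\mu$ to $\nu$.
\end{proof}

\section{Statistics and Further Examples}\label{sec:stats}

\subsection{A Consistent Two Sample Test}

As in \cite{Vip}, regard landscapes as elements of $L_2(\mathbb N\times[0,T]^2)$. Consider the kernel $K(\lambda,\lambda')=\exp(-\|\lambda-\lambda'\|_2^2)$. Draw $R$ independent samples of size $N$ from each of two spaces, with landscapes $\lambda_i$ and $\lambda_i'$, and put
$$D_R^2=\frac1{R^2}\sum_{i,j=1}^R\big(K(\lambda_i,\lambda_j)+K(\lambda'_i,\lambda'_j)-2K(\lambda_i,\lambda'_j)\big).$$

\begin{cor}(Consistency)
Consider the null hypothesis that two regular geodesic spaces admit a measure preserving isometry. The test which rejects when $D_R\geq\sqrt{2/R}\,\big(1+\sqrt{2\log(1/\alpha)}\big)$ has level at most $\alpha$. For each non-isomorphic pair there is $N_0$ such that, for every $N\geq N_0$, its power tends to $1$ as $R\to\infty$.
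\end{cor}

\begin{proof}
Under the null hypothesis the laws agree, and the level bound is \cite[Corollary 9]{Gre}. Otherwise the laws differ for all large $N$ by Theorem \ref{thm:measure}. They are compactly supported, and the Gaussian kernel is universal on compact subsets of a separable Hilbert space \cite{CS}. Their maximum mean discrepancy is therefore positive, and $D_R$ converges to it in probability \cite[Theorems 5 and 7]{Gre}.
\end{proof}

\subsection{A Counterexample}

\begin{prop}(Disconnected Spaces)\label{prop:counter}
There are non-isometric compact spaces, each a finite disjoint union of discs with uniform measure, whose landscape laws agree for all $N$ and all $T$.
\end{prop}

\begin{proof}
Let $g=\kappa+4$, and let $H$ be either one cycle of length $2g$ or two cycles of length $g$. Take a Euclidean disc of diameter $1/2$ for each vertex. Put points of different discs at distance $2$ if the vertices are adjacent, and at distance $1$ otherwise. The metric determines $H$, so the two spaces are not isometric.

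Condition on the partition of the sample into blocks lying in a common disc, and on the positions within the discs. These data have the same law in both spaces. The blocks are then assigned to vertices by a uniformly random injection. We claim that the landscape depends only on the adjacencies within a fixed set of at most $\kappa+2$ blocks.

This needs proof only when there are at least $\kappa+3$ blocks. In that case all codensities are at most $1$ and do not depend on the injection. Neither do the $r$-components of $S_c$ for $r<1$ or $r\geq2$. For $1\leq r<2$, the set $S_c$ is disconnected only if the subgraph of $H$ on its occupied vertices has a spanning complete bipartite subgraph. There are then at most three such vertices. The sets $S_c$ are nested, so the claim follows.

Every homomorphism to $H$ from a connected graph with fewer than $g$ vertices lifts to the infinite path. The number of these homomorphisms is therefore the same for both choices of $H$. By multiplicativity and inclusion-exclusion, the graph induced on fewer than $g$ randomly injected labelled vertices has the same law for both choices.
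\end{proof}

\subsection{Three Parameters}

A second density parameter removes this obstruction to recovering the metric. Fix $\kappa'>\kappa$, and consider the degree zero uniform landscapes, on all of $\mathbb R^3$, of
$$(r,c,c')\longmapsto\VR(\{z\in S:\rho_\kappa(z)\leq c,\ \rho_{\kappa'}(z)\leq c'\},r).$$

\begin{thm}(Three Parameter Reconstruction)
Let $X,Y$ be compact metric spaces without isolated points. If their sets of three parameter landscapes of $N$-tuples agree for infinitely many $N$, then $X$ and $Y$ are isometric.
\end{thm}

\begin{proof}
Let $A\subset X$ be finite, and take a sequence $x_1,\dots,x_m$ in $A$ in which every pair of distinct points occurs consecutively. Fix $N\geq m(\kappa+1)(\kappa'+1)$ for which the sets agree. Let $\delta>0$ be less than a third of every positive distance in $A$.

Choose distinct centres, the $i$th within $\delta/4$ of $x_i$. Very near the $i$th centre choose $\kappa'+1$ distinct sites, at scales decreasing rapidly with $i$. Replace each site by $\kappa+1$ distinct points, at scales far below all the previous ones and increasing rapidly with $i$. Place the surplus points at a site of the last centre. These scales can be chosen successively, largest first, as in Lemma \ref{lem:encode}.

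We obtain $N$ points in groups $G_i$ within $\delta/2$ of $x_i$, such that $\rho_\kappa$ strictly increases and $\rho_{\kappa'}$ strictly decreases from each group to the next. There are thus increasing thresholds $c_j$ and decreasing thresholds $c_i'$ with
\begin{equation}\label{eq:intervals}
\{\rho_\kappa\leq c_j,\ \rho_{\kappa'}\leq c_i'\}=G_i\cup\dots\cup G_j,
\end{equation}
the set being empty for $i>j$.

Take a tuple in $Y$ with the same landscape. By the argument of Lemma \ref{lem:read} its module has the same dimension at every parameter value. The dimensions at $r=0$ show that its entries are distinct and that the sets on the left of \eqref{eq:intervals} have the same sizes as in $X$. So it too splits into groups $G_i'$ satisfying \eqref{eq:intervals}. Corresponding unions of consecutive groups have equally many $r$-components for every $r$.

In particular each $G_i'$ is a single $\delta$-component on its own. If $x_i\neq x_{i+1}$, the scale at which the two groups merge gives $d(G_i',G_{i+1}')=d(G_i,G_{i+1})$.

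Let $i<j$ be successive occurrences of one point of $A$. Adding $G_j$ increases the number of $\delta$-components of $G_{i+1}\cup\dots\cup G_{j-1}$, but not that of $G_i\cup\dots\cup G_{j-1}$. The same holds in $Y$, so $d(G_i',G_j')\leq\delta$. All groups in $Y$ belonging to one point of $A$ therefore lie in a set of diameter at most $N\delta$.

This gives a map $A\to Y$ of distortion at most $(2N+1)\delta$. Letting $\delta\to0$ embeds $A$ isometrically in $Y$. By compactness $X$ embeds in $Y$, and by symmetry $Y$ embeds in $X$. Now apply (M1).
\end{proof}

\section{Conclusion}

The sensitivity to curvature observed in \cite{Vip} belongs to a construction which loses no intrinsic geometry. Its degree zero landscapes, on any square at the origin, determine a regular geodesic space together with its measure. The second parameter is essential to our proof, since it lets us observe the effect of adding points in a chosen order.

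We leave the following questions open.
\begin{enumerate}
\item Do the mean landscapes, taken over all sample sizes, already determine a regular geodesic space?
\item Does Theorem \ref{thm:metric} hold in the presence of free arcs, for example for metric graphs? Lemma \ref{lem:avoid} fails there.
\item Can the hypotheses on curves and spheres be removed from Theorem \ref{thm:measure}?
\item Under bounds on the geometry, how large must $N$ and $R$ be to detect a given difference between two spaces?
\end{enumerate}

\end{document}
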